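# $d+1$ Anchors and One Integration by Parts Suffice for GNNs to Recover Hidden Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Sato (2023) proved that message-passing graph neural networks (GNNs) can reconstruct the hidden points of a directed geometric graph from the graph alone. That proof rests on a reflected-diffusion limit for the random walk, a covering of the domain by many marked nodes, and the perturbation theory of multidimensional scaling. We give a self-contained proof that needs none of these. Integrating the stationarity equation by parts and testing it against one function identifies the length scale at every node. A closed formula then turns the distances from $d+1$ marked nodes into coordinates. The conclusion is also stronger: the error tends to zero almost surely, uniformly over the nodes.

## 1 Introduction

A GNN computes node embeddings by passing messages along the edges of a graph [1]. Suppose that the graph was formed by joining nearby hidden points of $\mathbb R^d$, with a connection radius that varies from place to place. Sato [2, Theorem 4.4] showed that a GNN can output these points, up to a rigid motion and an error $\varepsilon$, with probability greater than $1-\delta$. The only input features are the degrees, the number of nodes, and labels on $m$ random nodes, which we call *anchors*.

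Most of the difficulty in that proof lies in a result imported from Hashimoto et al. [3]. They use the Stroock–Varadhan theory [4] to show that the random walk converges in Skorokhod space to a reflected diffusion. They then pass to stationary measures and solve a Fokker–Planck equation. Sato adds a fine covering of the domain by anchors, embeds the anchors by multidimensional scaling (MDS), applies a perturbation result for MDS [5], and rounds each node to an anchor. This leads to our question:

> *How much of this machinery does the recovery theorem need?*

We show that textbook tools are enough. The deepest is $H^2$ regularity for the Neumann Laplacian, and we invoke no result on random graphs, diffusions, or MDS. This paper contributes the following.

- We estimate the connection radii directly from the one-step stationarity equation (Theorem 4.1).
- We recover the features with $m=d+1$ anchors and an explicit output formula. One sequence of networks works for all $\varepsilon$ and $\delta$ (Theorem 4.2).
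- We weaken the equicontinuity assumption of [2, 3]. This matters because the original assumption cannot hold all the way to the boundary (Appendix C).

## 2 Related Work

### 2.1 GNNs and Anchors

The problem and the theorem are due to Sato [2], whose proof is the only earlier one we know. We keep its message-passing routines: power iteration, the Bellman–Ford algorithm (see also [6]), and broadcasting the distances between anchors. Our output formula is classical trilateration, as used in landmark MDS [7, 8]. It locates each node directly, so the anchors need not be dense.

### 2.2 Recovering Scales and Distances

The scale estimator is that of Hashimoto et al. [3], and the use of reweighted shortest paths goes back to Alamgir and von Luxburg [9]. What we change is the consistency proof, which combines two known ideas.

The first is to test a stationary law against the solution of a Poisson equation. This is the generator form of Stein's method [10]. Bonis [11] used a version of Stein's method to obtain Wasserstein bounds for walks on nearest-neighbor graphs. The second is to integrate by parts against a primitive of the kernel, as in the point integral method [12]. We also divide the stationary law by the degree, as Yuan et al. [13] do for PageRank on a torus. Our argument handles data-dependent radii, a boundary, and a density whose gradient may be discontinuous.

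## 3 Background and Problem Formulation

### 3.1 Assumptions

We use the model of [2] and abbreviate $g=g_n$.

**Assumption 1 (Domain).** $\mathcal Z\subset\mathbb R^d$ is a compact convex domain with smooth boundary.

**Assumption 2 (Graph).** The hidden features $z_1,z_2,\dots$ are i.i.d. with density $p$ on $\mathcal Z$. The graph $G_n$ on the first $n$ nodes has an arc $v\to u$ exactly when $|z_u-z_v|<r_v:=s_n(z_v)$. In particular, every node has a loop.

**Assumption 3 (Density).** $p$ is positive and differentiable, and $\nabla\log p$ is bounded. Hence $p$ is Lipschitz and lies between two positive constants.

**Assumption 4 (Threshold).** Almost surely $s_n/g\to\bar s$ uniformly, where $\bar s>0$ is continuous and deterministic, $g\to0$, and $ng^{d+2}/\log n\to\infty$. The function $s_n$ may depend on the data. (The exponent $1/(n+2)$ printed in [2] is a misprint for the $1/(d+2)$ of [3].)

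**Assumption 5 (Stationary Law).** Let $\pi$ be the stationary law of the random walk on $G_n$. Almost surely the functions $z_v\mapsto n\pi_v$ are uniformly equicontinuous.

Put $K=1+\max\bar s$, and call a node $v$ *inner* if $\operatorname{dist}(z_v,\partial\mathcal Z)\ge Kg$. We use only the following consequence of Assumption 5.

**Assumption 5′.** Almost surely $\max_v n\pi_v=O(1)$ and
$$\lim_{t\to0}\ \limsup_{n\to\infty}\ \max\{|n\pi_u-n\pi_v| : u,v\text{ inner},\ |z_u-z_v|\le t\}=0 .$$

To see that Assumption 5 gives the bound $O(1)$, note that some node has $n\pi_v\le1$. The samples become dense in the convex set $\mathcal Z$, so for fixed $t$ and large $n$, every node is linked to that one by $O(1/t)$ steps of length at most $t$ between nodes.

### 3.2 Graph Neural Networks

As in [2], a layer replaces the state $h_v$ by
$$f_{\rm upd}\big(h_v,\ f_{\rm agg}(\{\!\{h_u:u\to v\}\!\})\big),$$
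where the two functions are arbitrary. They may depend on the generating model, but not on the sample. The initial state consists of the out-degree $d_v$, the number $n$, and a vector in $\mathbb R^m$. This vector is the one-hot label of $v$ if $v$ is an anchor, and zero otherwise.

The anchors are distinct nodes drawn at random, independently of the features, and are kept as $n$ grows. Appendix C treats anchors that are redrawn for each $n$.

The error of an output $\hat Z\in\mathbb R^{n\times d}$ against the true feature matrix $Z$ is
$$d_G(\hat Z,Z)=\min_{P^\top P=I}\frac1n\|C_n\hat Z-C_nZP\|_F^2,\qquad C_n=I-\tfrac1n\mathbf 1\mathbf 1^\top .$$

### 3.3 Where Does the Difficulty Lie?

To turn hops into distances, we need the radii $r_v$. Degrees reveal only the product $p\bar s^{\,d}$, so they cannot distinguish a small ball in a dense region from a large ball in a sparse one. The stationary law supplies a second equation: $\pi_v/d_v$ is asymptotically proportional to $\bar s(z_v)^{-d-2}$. Proving this is the one substantial step.

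## 4 Main Results

Section 4.1 recovers the radii, and Section 4.2 converts them into coordinates. Let $\omega$ be the volume of the unit ball in $\mathbb R^d$. Our networks depend on the model only through $d$, the sequence $g_n$, and the constant
$$c=\Big(\omega\int_{\mathcal Z}p^2\,\bar s^{-2}\Big)^{-1}.$$

### 4.1 One Test Function Identifies the Threshold

**Theorem 4.1.** *Under Assumptions 1–4 and 5′, there are GNNs, one for each $n$, whose outputs $\hat s_v$ satisfy $\max_v|\hat s_v-\bar s(z_v)|\to0$ almost surely.*

*Proof sketch.* Let $q$ be a subsequential limit of $\bar s(z_v)^{d+2}\pi_v/d_v$, suitably rescaled. Integrating the stationarity equation by parts gives
$$\Big|\int_{\mathcal Z}q\,\operatorname{div}(p^2\nabla\phi)\Big|\le C\int_{\partial\mathcal Z}|\partial_\nu\phi| ,$$
where $\nu$ is the outer normal. Let $\bar q$ be the mean of $q$, and choose $\phi$ with $\operatorname{div}(p^2\nabla\phi)=q-\bar q$ and $\partial_\nu\phi=0$. Then $\int(q-\bar q)^2=0$, so $q$ is constant. A GNN computes $\pi$ by power iteration and solves for $\bar s$. Appendix A gives the complete proof. ∎

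The boundary term only has to be bounded, because the test function makes it vanish. This is why no reflected process is needed.

### 4.2 $d+1$ Anchors Determine the Hidden Features

**Theorem 4.2.** *Under Assumptions 1–4 and 5′, take $m=d+1$ anchors $u_0,\dots,u_d$. There are GNNs, one for each $n$, whose outputs $\hat z_v$ have the following property. Almost surely, there is an orthogonal matrix $R$ such that*
$$\max_v|\hat z_v-R(z_v-z_{u_0})|\to0 .$$
*In particular, $\Pr[\limsup_n d_G(\hat Z,Z)<\varepsilon]=1$ for every $\varepsilon>0$. All these networks are built from the same seven layers.*

*Proof sketch.* Give each arc leaving $v$ the length $g\hat s_v$. A greedy path shows that shortest-path lengths converge to Euclidean distances. Polarization converts distances from the anchors into inner products with a basis of $\mathbb R^d$, and these determine the coordinates. Appendix B gives the complete proof. ∎

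Since Assumption 5 implies Assumption 5′, this contains the main theorem of [2, Theorem 4.4]. It also gives the bound on the number of distinct layers in [2, Theorem 4.5].

## 5 Conclusion

Feature recovery by GNNs follows from a concentration bound, an integration by parts, a Neumann problem, and trilateration. The proof needs no limit theorem for the trajectories of the walk, and the number of anchors depends only on the dimension.

## A Proof of Theorem 4.1

Write $\mu=p\,dx$, let $\mu_n$ be the empirical measure of $z_1,\dots,z_n$, and let $B(x,r)$ be the open ball. Throughout, $n$ is large, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform over nodes.

We first record a consequence of convexity. Call $\tau(x)=\operatorname{dist}(x,\partial\mathcal Z)$ the *depth* of $x\in\mathcal Z$. Fix a ball $B(x_0,\rho)\subset\mathcal Z$ and put $\alpha=\rho/(8\operatorname{diam}\mathcal Z)$.

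**(G)** *For $x\in\mathcal Z$ and $r\le\operatorname{diam}\mathcal Z$, the set $B(x,r)\cap\mathcal Z$ contains a ball of radius $\alpha r$. If $\tau(x)\le\rho/2$, all points of this ball have depth at least $\tau(x)+\alpha r$.*

Indeed, center the ball at $(1-t)x+tx_0$ with $t=r/(2\operatorname{diam}\mathcal Z)$. By convexity the center has depth at least $(1-t)\tau(x)+t\rho$, while the radius is $t\rho/4$. In particular, $\mu(B(x,r))$ is of order $r^d$.

**Lemma A.1 (Sampling).** *Almost surely, for every polynomial $\phi$, uniformly over $x\in\mathcal Z$ and $r\le Kg$,*
$$(\mu_n-\mu)(B(x,r))=o(g^{d+1}),\qquad \int_{B(x,r)}(\phi-\phi(x))\,d(\mu_n-\mu)=o(g^{d+2}).$$

*Proof.* By linearity and countability, it suffices to treat one monomial. Consider the balls $B$ with center $x$ in a $g^3$-net of $\mathcal Z$ and radius a multiple of $g^3$, at most $(K+1)g$. There are $O(g^{-3d-2})=O(n^3)$ of them.

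The functions $1_B$ and $1_B\,(\phi-\phi(x))/g$ are $O(1)$ and have variance $O(g^d)$. Fix $\eta>0$. By Bernstein's inequality, the empirical mean of each differs from its expectation by more than $\eta g^{d+1}$ with probability at most $2\exp(-c_\eta ng^{d+2})$, for some $c_\eta>0$. Assumption 4, a union bound, and Borel–Cantelli prove the claim for these balls.

A general $B(x,r)$ lies between two concentric balls of this family (the smaller possibly empty), centered within $g^3$ of $x$, whose radii differ by $O(g^3)$. The shell between them has $\mu$-mass $O(g^{d+2})$, and hence $\mu_n$-mass $o(g^{d+1})$. The integrand $\phi-\phi(x)$ is $O(g)$ on the shell, and moving the center changes it by $O(g^3)$. Both estimates follow. ∎

From now on, fix an outcome for which Lemma A.1, Assumptions 4 and 5′, and the weak convergence $\mu_n\to\mu$ hold. Lemma A.1 and (G) give three facts.

- **(a)** Every $d_v$ is of order $ng^d$. For inner nodes, $d_v/(ng^d)=\omega\,p(z_v)\bar s(z_v)^d+o(1)$.
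- **(b)** The covering radius $\xi=\max_{x\in\mathcal Z}\min_v|x-z_v|$ is $o(g)$. Indeed, for each fixed $t>0$, all balls $B(x,tg)$ eventually contain a node.
- **(c)** The in-neighborhood of $v$ lies between two balls about $z_v$ of radii $(1\pm o(1))r_v$, because $r_u-r_v=o(g)$ whenever $|z_u-z_v|\le Kg$. Hence the in-degree of $v$ is $(1+o(1))d_v$.

**Lemma A.2 (Paths).** *$G_n$ is strongly connected. If the arcs leaving each node $u$ have length $\ell_u=(1+o(1))r_u$, then the shortest-path length from $u$ to $v$ is $D(u,v)=|z_u-z_v|+o(1)$.*

*Proof.* An arc leaving $u$ spans a distance less than $r_u$, so the triangle inequality gives the lower bound.

For the upper bound, suppose there is no arc $u\to v$. Take the point of the segment $[z_u,z_v]$ at distance $r_u-2\xi$ from $z_u$, and a node $u'$ within $\xi$ of that point. Then $u\to u'$, and this step reduces the distance to $z_v$ by at least $r_u-3\xi=(1-o(1))\ell_u$. Repeat until there is an arc to $v$. The resulting path has length at most $(1+o(1))|z_u-z_v|+O(g)$. ∎

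Thus $\pi$ is unique and positive. To identify it we use the following standard theorem.

**Neumann regularity** [14, Theorem 9.26]. *Let $\Omega$ be a bounded open set of class $C^2$ and let $f\in L^2(\Omega)$. If $\phi\in H^1(\Omega)$ satisfies $\int(\nabla\phi\cdot\nabla\psi+\phi\psi)=\int f\psi$ for all $\psi\in H^1(\Omega)$, then $\phi\in H^2(\Omega)$.*

**Lemma A.3 (Scale).** *The numbers $w_v=n^2g^d\,\pi_v/d_v$ satisfy $\max_v|w_v-c\,\bar s(z_v)^{-d-2}|\to0$.*

*Proof.* Stationarity reads
$$d_vw_v=\sum_{u\to v}w_u.\tag{1}$$
By (a) and Assumption 5′, the $w_v$ are bounded, and they are asymptotically equicontinuous on the inner nodes. The inner nodes become dense in $\mathcal Z$. By the Arzelà–Ascoli argument, every subsequence therefore has a further subsequence along which $w_v=w(z_v)+o(1)$ on inner nodes, for some continuous $w$ on $\mathcal Z$. Steps 1 and 2 work along such a subsequence and show that $q:=w\,\bar s^{\,d+2}$ equals $c$.

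*Step 1: Integration by parts.* Fix a polynomial $\phi$, and write $A\phi=\operatorname{div}(p^2\nabla\phi)$ and $B_v=B(z_v,r_v)$. Multiplying (1) by $\phi(z_v)$ and summing gives
$$\sum_v w_v\sum_{u:\,v\to u}(\phi(z_u)-\phi(z_v))=0 .$$
By Lemma A.1, it follows that
$$\frac1{ng^{d+2}}\sum_v w_v\int_{B_v}(\phi-\phi(z_v))\,d\mu\to0.\tag{2}$$
Define
$$k_v(y)=\tfrac12\big(r_v^2-|y-z_v|^2\big)_+,\qquad F_v(y)=\tfrac12\big(\nabla\phi(z_v)+\nabla\phi(y)\big).$$
On $B_v$ we have $\nabla k_v(y)=-(y-z_v)$, so the trapezoid rule gives $\phi-\phi(z_v)=-\nabla k_v\cdot F_v+O(g^3)$. The divergence theorem for the Lipschitz field $k_vpF_v$ yields
$$\int_{B_v}(\phi-\phi(z_v))\,d\mu=\int_{\mathcal Z}k_v\operatorname{div}(pF_v)-\int_{\partial\mathcal Z}k_v\,p\,F_v\cdot\nu+O(g^{d+3}).$$
On $B_v\cap\mathcal Z$ we have $F_v=\nabla\phi+O(g)$ and
$$\operatorname{div}(pF_v)=\tfrac12p\Delta\phi+\nabla p\cdot F_v=\frac{A\phi}{2p}+O(g).$$

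Put $W_n=(ng^{d+2})^{-1}\sum_v w_vk_v$. At each point of $\mathcal Z$, the sum has $O(ng^d)$ nonzero terms, each of size $O(g^2)$. So $W_n$ is uniformly bounded on $\mathcal Z$, boundary included, and (2) becomes
$$\int_{\mathcal Z}W_n\frac{A\phi}{2p}-\int_{\partial\mathcal Z}W_n\,p\,\partial_\nu\phi\to0.\tag{3}$$

Fix an interior point $y$. Replacing each $w_v$ by $w(y)$ and each $r_v$ by $g\bar s(y)$ changes $W_n(y)$ by $o(1)$. Since $\frac12(r^2-a^2)_+=\int_0^r t\,1\{a<t\}\,dt$ for $a\ge0$, Lemma A.1 gives
$$W_n(y)=\frac{w(y)}{g^{d+2}}\int_0^{g\bar s(y)}t\,\mu_n(B(y,t))\,dt+o(1)\ \to\ \frac{\omega}{d+2}\,p(y)q(y).$$
Apply dominated convergence to the first term of (3), and bound $W_n$ in the second. We obtain
$$\Big|\int_{\mathcal Z}q\,A\phi\Big|\le C\int_{\partial\mathcal Z}|\partial_\nu\phi|,\tag{4}$$
with $C$ independent of $\phi$.

*Step 2: The test function.* We use Sobolev spaces on the interior of $\mathcal Z$. Polynomials are dense in $H^2$. Both sides of (4) are continuous on $H^2$, since $p$ is Lipschitz and by the trace theorem. Hence (4) holds for all $\phi\in H^2$.

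Let $\bar q$ be the Lebesgue average of $q$. The Poincaré inequality and the Lax–Milgram theorem give $\phi\in H^1$ with
$$\int p^2\,\nabla\phi\cdot\nabla\psi=-\int(q-\bar q)\psi\qquad\text{for all }\psi\in H^1.$$
Substituting $\psi/p^2$ for $\psi$ shows that $\int\nabla\phi\cdot\nabla\psi=\int f\psi$, where $f=2\nabla\log p\cdot\nabla\phi-(q-\bar q)/p^2\in L^2$. Neumann regularity, applied with $f+\phi$, gives $\phi\in H^2$. Green's formula then gives $A\phi=q-\bar q$ and $\partial_\nu\phi=0$. By (4),
$$\int(q-\bar q)^2=\int q\,A\phi=0,$$
so $q$ is constant.

Only $o(n)$ nodes are not inner, because $\mu_n\to\mu$ and $\mu(\partial\mathcal Z)=0$. Thus (a) gives
$$1=\sum_v\pi_v=\frac1n\sum_v w_v\frac{d_v}{ng^d}\ \to\ \omega\int_{\mathcal Z} w\,p^2\,\bar s^{\,d}=\frac qc .$$
Every subsequential limit is therefore $w=c\,\bar s^{-d-2}$. This proves the lemma on the inner nodes, along the full sequence.

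*Step 3: The remaining nodes.* Let $e_v=|w_v-c\,\bar s(z_v)^{-d-2}|$. By (1), (c), and the continuity of $\bar s$,
$$e_v\le\big(\text{average of }e_u\text{ over }u\to v\big)+o(1).\tag{5}$$
If $v$ is not inner, apply (G) to $B(z_v,r_v/2)$. Together with (a), (c), and Lemma A.1, it shows that at least a fraction $\beta$ of the in-neighbors of $v$ are deeper than $v$ by at least $\beta g$. Here $\beta\in(0,1)$ is a constant.

Hence, from any node, a walk that steps to uniformly random in-neighbors meets an inner node within $J=\lceil K/\beta\rceil$ steps with probability at least $\beta^J$. Iterate (5) along this walk, stopping at the first inner node or after $J$ steps. Since $e_v=o(1)$ on inner nodes,
$$\max_v e_v\le(1-\beta^J)\max_v e_v+o(1).$$
Thus $\max_v e_v\to0$. ∎

**Proof of Theorem 4.1.** Each node retains its input features. The first layer sets $a_v=1$, and the second performs
$$a_v\leftarrow\sum_{u\to v}a_u/d_u .$$
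On a strongly connected graph with loops, repeating the second layer makes $a_v$ converge to $n\pi_v>0$. There are finitely many such graphs on $n$ nodes. So some number $T_n$ of repetitions achieves relative error at most $1/n$ on all of them. The third layer computes
$$\hat s_v=\Big(\frac{c\,d_v}{n\,g^d\,a_v}\Big)^{1/(d+2)}=(1+o(1))\Big(\frac c{w_v}\Big)^{1/(d+2)}.$$
By Lemma A.3, this is $\bar s(z_v)+o(1)$. ∎

## B Proof of Theorem 4.2

**The network.** We continue the network of Theorem 4.1 with $\ell_v=g\hat s_v$. The indices $i,j$ range over $0,\dots,d$, and $\infty$ is stored as a reserved value.

The third layer also sets $D_i(v)=0$ if $v=u_i$, and $D_i(v)=\infty$ otherwise. The fourth layer performs
$$D_i(v)\leftarrow\min\Big\{D_i(v),\ \min_{u\to v}\big(D_i(u)+\ell_u\big)\Big\}.$$
After $n$ repetitions, $D_i(v)=D(u_i,v)$.

The fifth layer sets $M_{ij}(v)=D_i(v)$ if $v=u_j$, and $M_{ij}(v)=\infty$ otherwise. The sixth replaces $M_{ij}(v)$ by its minimum over $v$ and its in-neighbors. After $n$ repetitions, strong connectivity ensures that every node holds all the numbers $D(u_i,u_j)$.

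Define $b(v)\in\mathbb R^d$ by
$$b(v)_i=\tfrac12\big(D(u_0,u_i)^2+D(u_0,v)^2-D(u_i,v)^2\big),\qquad i=1,\dots,d,$$
and let $Q$ be the symmetric part of the matrix with columns $b(u_1),\dots,b(u_d)$. Node $v$ can compute both from its state. The seventh layer outputs
$$\hat z_v=Q^{-1/2}\,b(v),$$
or $0$ if some distance is infinite or $Q$ is not positive definite. Since $n$ is an input feature, the same seven layers serve for all $n$.

**Correctness.** Let $Y$ be the $d\times d$ matrix with rows $(z_{u_i}-z_{u_0})^\top$, $i=1,\dots,d$. The anchor positions are independent and have a density, so $Y$ is almost surely invertible.

By Theorem 4.1 we have $\ell_v=(1+o(1))r_v$, so Lemma A.2 applies. Polarization gives
$$b(v)=Y(z_v-z_{u_0})+o(1),\qquad Q=YY^\top+o(1).\tag{6}$$
Therefore $\hat z_v=R(z_v-z_{u_0})+o(1)$, where $R=(YY^\top)^{-1/2}Y$ satisfies $RR^\top=I$.

Finally, $C_n$ is an orthogonal projection that removes translations. Taking $P=R^\top$ gives
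$$d_G(\hat Z,Z)\le\max_v|\hat z_v-R(z_v-z_{u_0})|^2\to0. \qquad ∎$$

## C Technical Remarks

**Remark (Equicontinuity at the Boundary).** Fix $x\in\partial\mathcal Z$. A supporting half-space at $x$ shows that a node within $o(g)$ of $x$ has asymptotically at most half the degree of the inner nodes approaching $x$. By Lemma A.3, the same is true of $n\pi_v$. Thus Assumption 5, if imposed on all nodes up to the boundary, is incompatible with Assumptions 1–4.

Our proof makes no use of this defect, and Assumption 5′ does not share it. For example, if $s_n\equiv g$, then $\pi_v$ is proportional to $d_v$, and (a) verifies Assumption 5′.

**Remark (Redrawn Anchors).** Suppose the anchors are drawn uniformly from $G_n$ anew for each $n$. The errors in (6) are uniform over all choices of anchors. The law of $Y$ does not depend on $n$, so $\|Y^{-1}\|$ is bounded in probability. Hence the maximal error tends to zero in probability, and $\Pr[d_G(\hat Z,Z)<\varepsilon]\to1$.

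The $\limsup$ statement in [2] cannot be meant for independent redraws. In that case, all $m$ anchors fall into an arbitrarily small ball infinitely often, and the network of [2] then returns a nearly constant output.

**Limitation (Assumption on the Stationary Law).** Like [2, 3], we assume some regularity of $\pi$. We do not determine which thresholds satisfy Assumption 5′.
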